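\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\newcommand{\jmp}[1]{\llbracket #1\rrbracket_e}
\newcommand{\avg}[1]{\{#1\}_e}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Sm}{\mathsf{G}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\I}{\mathsf{I}}

\title{A contrast-independent $H/\delta$ bound for two-level overlapping preconditioners for Darcy flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

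\begin{abstract}
This article concerns two-level overlapping preconditioners for the pressure system that results from a mixed discretization of Darcy flow with velocity elimination. Ye, Fu, Chung, and Huang built a coarse space from eigenproblems on non-overlapping coarse elements and bounded the condition number by $O(\epsilon)$, where $1/\epsilon$ is the eigenvalue threshold. For the usual threshold this is $O((H/h)^2)$, whatever the overlap $\delta$. We keep their eigenvectors and their spectral assumption, smooth the coarse basis by a polynomial, and place each overlap between two level sets of a local pressure solution. With no increase in the dimension of the coarse space or in the number of local unknowns, the condition number becomes $O(H/\delta)$ for every permeability field. Placing the interfaces on minimum cuts gives $O(\sqrt\epsilon)$ for every threshold, with no overlap at all. Three lower bounds complete the analysis. With the original coarse space the order $(H/h)^2$ cannot be improved. With the original subdomains, no coarse space of comparable dimension improves on $(H/\delta)^2$. When both are changed, the order obtained here is optimal.
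\end{abstract}

\noindent\textbf{Key words.} preconditioner, domain decomposition method, high-contrast Darcy flow, small overlap, minimum cut

\medskip
\noindent\textbf{MSC codes.} 65N55, 65F08, 65F10

\section{Introduction}

A large part of the cost of a subsurface flow simulation lies in the pressure equation. Geological models have many cells, and their channels and fractures make the permeability vary by orders of magnitude. Two-level overlapping Schwarz preconditioners \cite{TW} are a standard way to solve such problems in parallel. Since overlap enlarges the local problems, its width $\delta$ is usually a few times the mesh size $h$ and much smaller than the subdomain size $H$. For a homogeneous medium, Dryja and Widlund \cite{DW} showed that the condition number is $O(1+H/\delta)$, and Brenner \cite{Brenner} showed that this order is sharp. The upper bound rests on a trace inequality near the subdomain boundaries, whose weighted version does not hold uniformly in the permeability.

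Estimates for heterogeneous media therefore take other forms. Those of \cite{GLS,SV} involve indicators that depend on the coefficient. Galvis and Efendiev \cite{GE1,GE2} removed the dependence on the contrast by using local eigenproblems with a permeability-weighted mass, with an estimate that is quadratic in $H/\delta$. One can also tailor the eigenproblems to the overlap or to the interface \cite{GenEO,WCK,MR,YDS}. The condition number is then controlled by a threshold, and an unfavorable interface is paid for by a larger coarse space. Uniform bounds are also available with polynomial smoothers of high degree \cite{BV}, or with local problems on patches of several layers of coarse elements \cite{XCF}.

Our starting point is the preconditioner of Ye, Fu, Chung, and Huang \cite{YFCH} for the mixed form of Darcy flow. Its eigenproblems are posed on disjoint coarse elements and require no communication. If all discarded eigenvalues are at least $1/\epsilon$, the main theorem of \cite{YFCH} states that
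\begin{equation}\label{eq:old}
\cond(\PP^{-1}\A)\le \bigl(2+(8C_{\rm os}+1)\epsilon\bigr)(1+4C_{\rm os}),
\end{equation}
where $C_{\rm os}$ counts neighboring subdomains. In the normalization of that theorem, $\epsilon$ is of order $(H/h)^2$ already for a constant permeability and a fixed number of eigenvectors, and the bound does not improve with the overlap. The subsequent estimates for such coarse spaces in \cite{YFCH2,ZFC,ZFZ} are also linear in the reciprocal threshold.

In this paper we recover the Dryja--Widlund order for arbitrary media from the same eigenvectors. The idea is to let the permeability decide where the overlap goes, while the number of local unknowns does not increase. Under the spectral assumption of \cite{YFCH} alone, we obtain preconditioners with
\[
\cond(\PP^{-1}\A)\le C\,\frac H\delta\Bigl(1+\epsilon\,\frac{h^2}{H^2}\Bigr),
\qquad\text{and, without overlap,}\qquad
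\cond(\PP^{-1}\A)\le C\sqrt\epsilon .
\]
Here $C$ depends only on the space dimension, and the second estimate uses subdomains of diameter $O(h\sqrt\epsilon)$. These estimates concern a modified preconditioner, and we prove that a modification is unavoidable. For the original one we reduce the constant in \eqref{eq:old}, for cubes from $23653\epsilon+218$ to $27\epsilon-9$, and show that the order $\epsilon$ is attained for every $\delta\le H$.

Several ingredients are known. Polynomial smoothing of a discontinuous coarse basis comes from smoothed aggregation; see Brezina and Van\v{e}k \cite{BVa} and Sala \cite{Sala} for Schwarz methods, and Brezina and Vassilevski \cite{BV} for spectral bases. Coefficient-adapted partitions of unity appear in \cite{GLS,GE2}, partitioning by matrix values in \cite{VSS}, and the refinement of graph partitions by local minimum cuts in \cite{SS}. Truncating a potential between two levels is a classical device in the theory of capacities \cite{Mazya}. To our knowledge, what is new is the use of these thin cutoff functions to obtain a small-overlap estimate with no condition on the coefficient (Lemma~\ref{lem:cutoff} and Theorem~\ref{thm:main}), together with the lower bounds of Theorem~\ref{thm:lower}.

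Section~\ref{sec:pre} recalls the discretization and the method of \cite{YFCH}. Section~\ref{sec:con} constructs the new preconditioner, and Section~\ref{sec:anal} analyzes it. The lower bounds are proved in Section~\ref{sec:sharp}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{The model problem and velocity elimination}

On a rectangular domain $\Omega\subset\mathbb R^d$, $d=2$ or $3$, consider
\[
\kappa^{-1}\bm v+\nabla p=\bm 0,\quad \operatorname{div}\bm v=f\quad\text{in }\Omega,\qquad \bm v\cdot\bm n=0\quad\text{on }\partial\Omega .
\]
The permeability $\kappa>0$ is constant on each cell of a uniform Cartesian mesh. We denote cells by $x,y$, regard subdomains as sets of cells, and write $|X|$ for the number of cells of $X$. Cellwise constant functions form the space $W_h$ and are identified with vectors. For an internal face $e$, oriented from $x$ to $y$, put
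\[
\jmp{v}=v(y)-v(x),\qquad \avg{v}=\tfrac12\bigl(v(x)+v(y)\bigr).
\]
Then $\jmp{uv}=\avg{u}\jmp{v}+\avg{v}\jmp{u}$ and $\avg{v}^2\le\avg{v^2}$. We say that $e$ \emph{touches} $X$ if $x\in X$ or $y\in X$.

Lowest-order Raviart--Thomas elements with trapezoidal quadrature allow the velocity to be eliminated \cite{AWY,YFCH}. The pressure matrix $\A$ is given by
\[
u\cdot\A v=a(u,v)=\sum_e c_e\jmp{u}\jmp{v}.
\]
The sum runs over internal faces, and $c_e$ is a geometric factor times the harmonic average $\kappa_e$ of $\kappa(x)$ and $\kappa(y)$. The kernel of $\A$ consists of the constants. We write $a(v)=a(v,v)$, and likewise for other forms. With $\D$ the diagonal of $\A$, let
\[
\|v\|^2=\sum_e c_e\avg{v^2}=\tfrac12\,v\cdot\D v,\qquad\text{so that}\quad a(v)\le4\|v\|^2 .
\]

\subsection{Two-level overlapping preconditioners}

Let the columns of $\R_0^\intercal$ span a coarse space $V_0$, and let $\A_0=\R_0\A\R_0^\intercal$. Let the subdomains $\omega_j$, $j\ge1$, cover $\Omega$. Denote by $\R_j$ the restriction to $\omega_j$ and by $V_j$ the space of functions supported in $\omega_j$. All preconditioners in this paper have the form
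\begin{equation}\label{eq:P}
\PP^{-1}=\sum_{j\ge0}\R_j^\intercal\A_j^\dagger\R_j,\qquad \A_j\succeq\R_j\A\R_j^\intercal ,
\end{equation}
with symmetric $\A_j$, where $\dagger$ is the pseudoinverse. On $W_h$ modulo constants, $\PP^{-1}\A$ is self-adjoint and positive definite with respect to $a$. We denote the ratio of its extreme eigenvalues there by $\cond(\PP^{-1}\A)$. This is the quantity estimated in the proof of \eqref{eq:old}.

\subsection{The spectral coarse space}

Let $\{K_i\}_{i=1}^N$ be a partition of $\Omega$ into coarse elements. For a set $X$, let $X^m$ be its extension by $m$ layers of cells, each layer consisting of the cells that share a vertex with the previous set. Let $\dist(x,X)$ be the least $m\ge0$ with $x\in X^m$.

Following \cite{YFCH}, let $a_i$ be the part of $a$ coming from faces with both cells in $K_i$, and let $s_i(u,v)=\sum_{x\in K_i}s_xu(x)v(x)$ with weights $s_x>0$. Solve
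\begin{equation}\label{eq:eig}
a_i(\Phi,v)=\lambda\,s_i(\Phi,v)\quad\text{for all $v$ on }K_i .
\end{equation}
The eigenvectors of the $L_i\ge1$ smallest eigenvalues, extended by zero, span a space $W_H^{\rm c}$ of dimension $N^{\rm c}=\sum_iL_i$.

The \emph{original preconditioner} is \eqref{eq:P} with $V_0=W_H^{\rm c}$ and $\omega_i=K_i^m$, where $m\ge1$ and $\delta=mh$. Its local matrices discretize zero-Dirichlet problems. They differ from $\R_i\A\R_i^\intercal$ by nonnegative diagonal entries at the cells adjacent to $\Omega\setminus K_i^m$, so their quadratic forms agree with $a$ on functions supported in $K_i$. Assumption B of \cite{YFCH} can therefore be stated as follows.

\paragraph{Assumption B.} For each $i$, every $v$ supported in $K_i$ satisfies $a(v)\le s_i(v)$, and every discarded eigenvalue of \eqref{eq:eig} is at least $1/\epsilon$.

\medskip
All eigenvalues are then at most $1$, so we take $\epsilon\ge1$. The assumption can be met for every $\kappa$. On cubic cells one may take $s_x=8d\,h^{d-2}\kappa(x)$. Then $\epsilon=O((H/h)^2)$ expresses the usual selection rule: the discarded eigenvalues of $-\operatorname{div}(\kappa\nabla\Phi)=\lambda\kappa\Phi$ are at least of order $H^{-2}$.

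Let $\Pi$ be the projection onto $W_H^{\rm c}$ that is orthogonal for $\sum_is_i$, and let $r=u-\Pi u$. Expansion in eigenvectors gives the first two of the relations
\begin{equation}\label{eq:proj}
a_i(u)=a_i(\Pi u)+a_i(r),\qquad s_i(r)\le\epsilon\,a_i(r),\qquad \|r\|^2\le\frac\epsilon2\,a(u).
\end{equation}
The third follows by summation, because Assumption B applied to the indicator of a cell gives $\D_{xx}\le s_x$.

\section{Equipotential based two-level overlapping preconditioner}\label{sec:con}

The construction has two parameters: an integer $\ell\ge1$, and a number $\theta\in[0,1]$ that prescribes the fraction of additional unknowns allowed in the local problems. We start from any partition $\{Q_j\}$ of $\Omega$ into nonempty sets, called seeds. The coarse elements are one possible choice. Let $\nu$ be an integer such that each face touches at most $\nu$ of the sets $Q_j^\ell$, and put
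\begin{equation}\label{eq:J}
J=\min\{\lceil\nu/\theta\rceil,\ \ell\},\qquad\text{with }J=\ell\text{ if }\theta=0 .
\end{equation}

The coarse space is obtained by smoothing. With $T_k$ the Chebyshev polynomials of the first kind, set
\begin{equation}\label{eq:G}
\Sm=\frac1{2\ell+1}\Bigl(\I+2\sum_{k=1}^{\ell}T_k(\I-\D^{-1}\A)\Bigr),\qquad V_0=\Sm W_H^{\rm c}.
\end{equation}
Thus $\dim V_0\le N^{\rm c}$, and $\Sm$ maps an eigenvector on $K_i$ to a function supported in $K_i^\ell$.

Next we assign to each seed $Q=Q_j$ a cutoff function $\psi=\psi_j$. It takes values in $[0,1]$, equals $1$ on $Q$, and vanishes outside $Q^\ell$. Write $Z=Q^\ell\setminus Q$.

\emph{If $J<\ell$}, solve the local pressure problem
\begin{equation}\label{eq:phi}
\varphi=1\text{ on }Q,\qquad \varphi=0\text{ outside }Q^\ell,\qquad a(\varphi,z)=0\text{ for all $z$ supported in }Z .
\end{equation}
The maximum principle gives $0\le\varphi\le1$. Among the disjoint bands $\{x:k<J\varphi(x)<k+1\}$, $k=0,\dots,J-1$, choose one with the fewest cells. For that $k$, set
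\begin{equation}\label{eq:psi}
\psi=\min\{1,\max\{0,J\varphi-k\}\}.
\end{equation}

\emph{If $J=\ell$}, let $\psi=1_U$, where $U$ solves the minimum cut problem
\begin{equation}\label{eq:cut}
\min\{a(1_U):\ Q\subset U\subset Q^\ell\}.
\end{equation}

Finally, in any ordering of the seeds, define
\begin{equation}\label{eq:chi}
\chi_j=\psi_j\prod_{k<j}(1-\psi_k),\qquad \omega_j=\{x:\chi_j(x)>0\},\qquad \A_j=\R_j\A\R_j^\intercal ,
\end{equation}
and drop empty subdomains. Every cell belongs to a seed, so $\sum_j\chi_j=1-\prod_j(1-\psi_j)=1$ and the $\omega_j$ cover $\Omega$. We denote the resulting preconditioner \eqref{eq:P} by $\PP_{\ell,\theta}^{-1}$. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[ht]
\caption{Equipotential based two-level overlapping preconditioner}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Preparation phase:}
\STATE \quad Solve \eqref{eq:eig} on each $K_i$ and apply $\Sm$ to the selected eigenvectors.
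\STATE \quad For each seed, compute $\psi_j$ from \eqref{eq:phi}--\eqref{eq:psi} or from \eqref{eq:cut}.
\STATE \quad Form the subdomains \eqref{eq:chi}, and factorize $\A_0$ and all $\A_j$.
\STATE \textbf{Iteration phase:}
\STATE \quad Solve the coarse and local problems for the residual and add the results as in \eqref{eq:P}.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
The additional preparation is local. It consists of $\ell$ products with $\A$ per eigenvector and one Dirichlet or minimum cut problem per seed. Smoothing widens the coarse basis functions and adds couplings to $\A_0$. The subdomains may be irregular and of unequal size. We bound their diameters and their total number of cells, but not the area of their boundaries.
\end{remark}

\section{Analysis}\label{sec:anal}

We first record the standard additive Schwarz estimates \cite{TW} in a form that covers singular matrices. Counting subdomains face by face, rather than by neighbors, is also the approach of \cite{KSA}. Suprema of quotients are taken over nonzero denominators, and an empty supremum is zero.

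\begin{lemma}\label{lem:schwarz}
Let $\PP^{-1}$ be of the form \eqref{eq:P}.
\begin{enumerate}
\item[(a)] Suppose that each face touches at most $\nu$ subdomains, and that every $u\in W_h$ can be written as $\sum_{j\ge0}\R_j^\intercal v_j$ with $\sum_{j\ge0}v_j\cdot\A_jv_j\le C_0\,a(u)$. Then $\cond(\PP^{-1}\A)\le(1+\nu)C_0$.
\item[(b)] Suppose that $V_0$ contains a nonconstant function. If $f\ne0$ has zero sum and $u$ is nonconstant, then
\[
\cond(\PP^{-1}\A)\ge\frac{(f\cdot u)^2}{a(u)}\Bigl(\sum_{j\ge0}\sup_{v\in V_j}\frac{(f\cdot v)^2}{a(v)}\Bigr)^{-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $f$ has zero sum exactly when $f=\A w$ for some $w$. If $\A_jv=0$, then $\R_j^\intercal v$ is constant, so $\R_jf$ is orthogonal to $\ker\A_j$. Hence
\begin{equation}\label{eq:dual}
a(\PP^{-1}\A w,w)=f\cdot\PP^{-1}f=\sum_{j\ge0}\sup_v\frac{(f\cdot\R_j^\intercal v)^2}{v\cdot\A_jv}\le\sum_{j\ge0}\sup_{v\in V_j}\frac{a(w,v)^2}{a(v)} .
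\end{equation}
On the right, the term $j=0$ is at most $a(w)$. A term $j\ge1$ is at most the energy of $w$ on the faces touching $\omega_j$. Thus $\lambda_{\max}\le1+\nu$. Decomposing $w$ as in (a), the Cauchy--Schwarz inequality gives
\[
a(w)=\sum_{j\ge0} f\cdot\R_j^\intercal v_j\le(f\cdot\PP^{-1}f)^{1/2}\bigl(C_0\,a(w)\bigr)^{1/2},
\]
so $\lambda_{\min}\ge1/C_0$. For (b), a nonconstant $w\in V_0$ in \eqref{eq:dual} shows that $\lambda_{\max}\ge1$. For the given $f=\A w$ we have $\lambda_{\min}\le f\cdot\PP^{-1}f/a(w)$ and $a(w)\ge(f\cdot u)^2/a(u)$.
\end{proof}

Before turning to the new preconditioner, we sharpen \eqref{eq:old} for the original one. Let $t_i(v)=\sum c_ev(x)^2$, where the sum runs over the faces $e$ between a cell $x\in K_i$ and a cell outside $K_i$.

\begin{proposition}\label{prop:orig}
Let Assumption B hold, and let each face touch at most $\nu_m$ of the sets $K_i^m$. Then the original preconditioner satisfies
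\[
\cond(\PP^{-1}\A)\le(1+\nu_m)(3\epsilon-1).
\]
If there are $\gamma,\xi\ge0$ with $t_i(1_X)\le\gamma a_i(1_X)+\xi s_i(1_X)$ for all $i$ and all $X\subset K_i$, then also
\[
\cond(\PP^{-1}\A)\le(1+\nu_m)\bigl(2+3\gamma\sqrt{2\epsilon}+3\xi\epsilon\bigr).
\]
\end{proposition}

\begin{proof}
Use the decomposition $u=\Pi u+\sum_i1_{K_i}r$, and suppose that $t_i(r)\le\beta a_i(r)$ for all $i$. Write $a=a_I+a_\Gamma$ with $a_I=\sum_ia_i$. Then $a_\Gamma(r)\le2\sum_it_i(r)\le2\beta a_I(u)$. By \eqref{eq:proj}, the energy of the decomposition is
\begin{align*}
a(\Pi u)+\sum_i\bigl(a_i(r)+t_i(r)\bigr)&=a_I(u)+a_\Gamma(u-r)+\sum_it_i(r)\\
&\le(1+\beta)a_I(u)+\Bigl(\sqrt{a_\Gamma(u)}+\sqrt{2\beta a_I(u)}\Bigr)^2\le(2+3\beta)\,a(u).
\end{align*}
By Lemma~\ref{lem:schwarz}(a), it remains to find $\beta$. Assumption B gives $a_i(r)+t_i(r)\le s_i(r)\le\epsilon a_i(r)$, so $\beta=\epsilon-1$ is always admissible. Under the additional hypothesis, take $X=\{x\in K_i:r(x)^2>t\}$ and integrate over $t>0$. This gives
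\[
t_i(r)\le\gamma\sum_{e\text{ inside }K_i}c_e\bigl|\jmp{r^2}\bigr|+\xi s_i(r)\le\gamma\sqrt{2a_i(r)s_i(r)}+\xi s_i(r),
\]
where we used $\jmp{r^2}=2\avg{r}\jmp{r}$ and $\D_{xx}\le s_x$. Hence $\beta=\gamma\sqrt{2\epsilon}+\xi\epsilon$ is admissible.
\end{proof}

One can always take $\nu_m\le C_{\rm os}$. For cubes in three dimensions with $H>2\delta$, we have $\nu_m=8$ and $C_{\rm os}=27$, which gives the constants quoted in the introduction. The second estimate is of order $\sqrt\epsilon$ when $\gamma=O(1)$ and $\xi=O(\epsilon^{-1/2})$. That hypothesis can fail when a fracture runs along an interface. From here on we assume nothing of this kind.

The next lemma is the smoothed aggregation estimate of \cite{BVa,BV}, adapted to our setting.

\begin{lemma}\label{lem:smooth}
Let Assumption B hold. For $u\in W_h$, put $u_0=\Sm\Pi u$, $v=u-u_0$, and $Y=\ell^{-1}\|v\|+2a(v)^{1/2}$. Then
\[
a(u_0)\le2\Bigl(1+\frac\epsilon{\ell^2}\Bigr)a(u),\qquad Y^2\le30\Bigl(1+\frac\epsilon{\ell^2}\Bigr)a(u).
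\]
\end{lemma}

\begin{proof}
The matrix $\I-\D^{-1}\A$ has a basis of eigenvectors that are orthogonal for both $\D$ and $\A$, with eigenvalues $\cos2\alpha$, $0\le\alpha\le\pi/2$. Such an eigenvector $w$ satisfies $a(w)^{1/2}=2\sin\alpha\,\|w\|$, and $\Sm$ multiplies it by
\[
g(\alpha)=\frac1{2\ell+1}\sum_{|k|\le\ell}\cos2k\alpha=\frac{\sin(2\ell+1)\alpha}{(2\ell+1)\sin\alpha}.
\]
Clearly $|g|\le1$ and $2|g|\sin\alpha\le1/\ell$. Since $1-\cos2k\alpha\le2|\sin k\alpha|\le2|k|\sin\alpha$, we also have $0\le1-g\le2\ell\sin\alpha$. Consequently, for all $w\in W_h$,
\[
\|\Sm w\|\le\|w\|,\quad a(\Sm w)\le\min\{a(w),\ell^{-2}\|w\|^2\},\quad \|w-\Sm w\|^2\le\ell^2a(w),\quad a(w-\Sm w)\le4a(w).
\]
Let $r=u-\Pi u$ and $\rho=\ell^{-1}\sqrt{\epsilon/2}$. By \eqref{eq:proj}, $\|r\|\le\rho\ell\,a(u)^{1/2}$. From $u_0=\Sm u-\Sm r$ and $v=(u-\Sm u)+\Sm r$ we obtain
\[
a(u_0)\le(1+\rho)^2a(u),\qquad \ell^{-2}\|v\|^2\le(1+\rho)^2a(u),\qquad a(v)\le(2+\rho)^2a(u).
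\]
Finally, $(1+\rho)^2\le2(1+2\rho^2)$ and $(5+3\rho)^2\le30(1+2\rho^2)$.
\end{proof}

We now come to the main step, which replaces the trace inequality. The cutoff \eqref{eq:psi} is up to $J$ times steeper than $\varphi$, so a pointwise estimate would lose a factor $J^2$. Conservation of mass reduces the loss to $J$, simultaneously for all $v$ and whichever band is chosen. Let $\|v\|_{(j)}^2$ and $a_{(j)}(v)$ be the parts of $\|v\|^2$ and $a(v)$ coming from the faces that touch $Q_j^\ell$.

\begin{lemma}\label{lem:cutoff}
For every seed $Q_j$ and every $v\in W_h$,
\[
\sum_ec_e\jmp{\psi_j}^2\avg{v^2}\le J\,Y_j^2,\qquad\text{where}\quad Y_j=\ell^{-1}\|v\|_{(j)}+2a_{(j)}(v)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $Q=Q_j$, $\psi=\psi_j$, and $Z=Q^\ell\setminus Q$. All sums in this proof run over the faces touching $Q^\ell$. For a function $\sigma$ on these faces, let $E(\sigma)=\sum_ec_e\sigma_e^2\avg{v^2}$. Call $\sigma$ \emph{conservative} if $\sum_ec_e\sigma_e\jmp{z}=0$ for all $z$ supported in $Z$.

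Let $\eta=\max\{0,1-\dist(\cdot,Q)/\ell\}$, so that $|\jmp{\eta}|\le1/\ell$. Let $\zeta$ be any function with values in $[0,1]$ that equals $1$ on $Q$ and $0$ outside $Q^\ell$. Then $z=(\zeta-\eta)v^2$ is supported in $Z$. For conservative $\sigma$, the product rule gives
\[
\sum_ec_e\sigma_e\jmp{\zeta}\avg{v^2}=\sum_ec_e\sigma_e\jmp{\eta}\avg{v^2}-2\sum_ec_e\sigma_e\avg{\zeta-\eta}\avg{v}\jmp{v}.
\]
Since $|\zeta-\eta|\le1$ and $\avg{v}^2\le\avg{v^2}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:key}
\sum_ec_e\sigma_e\jmp{\zeta}\avg{v^2}\le E(\sigma)^{1/2}\,Y_j .
\end{equation}
Note that the right-hand side does not depend on $\zeta$.

Suppose that $J<\ell$. By \eqref{eq:phi}, $\sigma_e=\jmp{\varphi}$ is conservative. Taking $\zeta=\varphi$ in \eqref{eq:key} gives $E(\sigma)\le Y_j^2$. The function $\psi$ is a nondecreasing function of $\varphi$ with Lipschitz constant $J$, so
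\[
\jmp{\psi}^2\le J\,\jmp{\varphi}\jmp{\psi}
\]
on every face. Taking $\zeta=\psi$ in \eqref{eq:key} now proves the claim.

Suppose that $J=\ell$. If $Q^\ell=\Omega$, then $\psi=1$ and there is nothing to prove. Otherwise, apply the max-flow min-cut theorem \cite{FF} with source $Q$, sink $\Omega\setminus Q^\ell$, and capacities $c_e$. It gives a flow that is conserved at every cell of $Z$, respects the capacities, and saturates every face of the cut \eqref{eq:cut} in the outward direction. Write the flow through the oriented face $e$ as $-c_e\sigma_e$. Then $\sigma$ is conservative, $|\sigma_e|\le1$, and $\sigma_e\jmp{\psi}=\jmp{\psi}^2$. Hence $E(\sigma)^{1/2}\le\|v\|_{(j)}\le\ell Y_j$, and \eqref{eq:key} with $\zeta=\psi$ proves the claim.
\end{proof}

The following lemma passes from the individual cutoffs to the partition of unity.

\begin{lemma}\label{lem:pou}
We have $\sum_j|\omega_j|\le(1+\theta)|\Omega|$, and the $\omega_j$ are disjoint if $J=\ell$. Moreover, on every face,
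\[
\sum_j\jmp{\chi_j}^2\le2\nu\sum_j\jmp{\psi_j}^2 .
\]
\end{lemma}

\begin{proof}
If $\chi_j(x)>0$, then either $j$ is the first index with $\psi_j(x)=1$, or $0<\psi_j(x)<1$. Therefore
\[
\sum_j|\omega_j|\le|\Omega|+\sum_j\bigl|\{0<\psi_j<1\}\bigr| .
\]
The last sum vanishes if $J=\ell$. If $J<\ell$, then $J\ge\nu/\theta$, and the choice of the bands bounds the sum by $J^{-1}\sum_j|Q_j^\ell|\le\nu|\Omega|/J\le\theta|\Omega|$.

For the second claim, let $U_j$ be independent random variables, uniform on $(0,1)$. Let $I(x)$ be the first $j$ with $U_j<\psi_j(x)$, so that $\mathbb P(I(x)=j)=\chi_j(x)$. For the face $e$ between $x$ and $y$, put $\pi_e=\mathbb P(I(x)\ne I(y))$. This event requires some $U_j$ to lie between $\psi_j(x)$ and $\psi_j(y)$. Thus $\pi_e\le\sum_j|\jmp{\psi_j}|$, and this sum has at most $\nu$ nonzero terms. Since $|\jmp{\chi_j}|\le\pi_e$ and $\sum_j|\jmp{\chi_j}|\le2\pi_e$, we get $\sum_j\jmp{\chi_j}^2\le2\pi_e^2\le2\nu\sum_j\jmp{\psi_j}^2$.
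\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption B hold. For every permeability field, every choice of seeds, every integer $\ell\ge1$, and every $\theta\in[0,1]$, the preconditioner of Section~\ref{sec:con} satisfies
\[
\dim V_0\le N^{\rm c},\qquad \omega_j\subset Q_j^\ell,\qquad \sum_j|\omega_j|\le(1+\theta)|\Omega|,
\]
and
\[
\cond(\PP_{\ell,\theta}^{-1}\A)\le120\,\nu^2(1+\nu)\,\min\Bigl\{\Bigl\lceil\frac\nu\theta\Bigr\rceil,\ \ell\Bigr\}\Bigl(1+\frac\epsilon{\ell^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Only the last inequality remains to be shown. With $u_0$, $v$, and $Y$ as in Lemma~\ref{lem:smooth}, decompose $u=u_0+\sum_j\chi_jv$. Each face touches at most $\nu$ of the sets $Q_j^\ell$, so Minkowski's inequality gives $\sum_jY_j^2\le\nu Y^2$. By Lemmas~\ref{lem:cutoff} and~\ref{lem:pou},
\[
\sum_j\sum_ec_e\jmp{\chi_j}^2\avg{v}^2\le2\nu J\sum_jY_j^2\le2\nu^2JY^2 .
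\]
We have $\jmp{\chi_jv}=\avg{\chi_j}\jmp{v}+\avg{v}\jmp{\chi_j}$, $\sum_j\avg{\chi_j}^2\le1$, and $a(v)^{1/2}\le Y/2$. Therefore
\[
\sum_ja(\chi_jv)\le\bigl(\tfrac12+\nu\sqrt{2J}\bigr)^2Y^2\le3.7\,\nu^2JY^2 .
\]
By Lemma~\ref{lem:smooth}, $a(u_0)+\sum_ja(\chi_jv)\le120\nu^2J(1+\epsilon/\ell^2)\,a(u)$. Lemma~\ref{lem:schwarz}(a) completes the proof.
\end{proof}

The proof uses only that the mesh is connected and that $c_e>0$. It thus also covers orthotropic permeabilities and other two-point flux schemes with positive transmissibilities. On Cartesian meshes it gives the following comparison with \eqref{eq:old}.

\begin{corollary}\label{cor:main}
Let Assumption B hold, and take as seeds boxes of $2\ell+1$ cells per side, the last ones in each direction being truncated. There is a constant $C$, depending only on $d$, with the following properties.
\begin{enumerate}
\item[(a)] For any partition $\{K_i\}$ and $\ell=\lceil\sqrt\epsilon\rceil$,
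\[
\cond(\PP_{\ell,\theta}^{-1}\A)\le C\min\{1/\theta,\sqrt\epsilon\}.
\]
Each subdomain lies in a box of $4\ell+1$ cells per side, and for $\theta=0$ the subdomains are disjoint.
\item[(b)] Let the $N\ge2$ coarse elements form a grid of boxes with $n=H/h\ge5$ cells per side, and let $\ell=\lfloor(n-1)/4\rfloor$. Then each subdomain lies in a box of $n$ cells per side, and
\[
\cond(\PP_{\ell,\theta}^{-1}\A)\le C\min\{1/\theta,n\}\,(1+\epsilon/n^2).
\]
In particular, for $1\le m\le n$, $\delta=mh$, and $\theta=m/n$,
\[
\sum_j|\omega_j|\le\sum_i|K_i^m|\qquad\text{and}\qquad
\cond(\PP_{\ell,\theta}^{-1}\A)\le C\,\frac H\delta\Bigl(1+\epsilon\,\frac{h^2}{H^2}\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In each coordinate direction, the extensions of two non-consecutive seed intervals are separated by at least one cell. Hence we may take $\nu=2^d$. Each $Q_j^\ell$ has at most $4\ell+1$ cells per side, and (a) follows from Theorem~\ref{thm:main}. For (b), note that $\ell\ge n/8$ and $4\ell+1\le n$. Every $K_i$ has a face neighbor, so $|K_i^m|\ge(1+m/n)|K_i|$.
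\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

We now show that both modifications are needed and that the resulting order is optimal. Let $\Omega$ consist of the cubic cells $x\in\{1,\dots,Mn\}^d$, scaled so that $c_e=\kappa_e$. It is divided into $N=M^d$ coarse cubes with $n$ cells per side. We assume that $n$ is even and that $M$ is a multiple of $8$. A \emph{row} is a line of cells in the $x_1$-direction, and a \emph{layer} is a set of the form $\{x_1=\text{const}\}$. In this section, $c$ and $C$ denote positive constants that depend only on $d$.

We consider preconditioners \eqref{eq:P} whose coarse space contains a nonconstant function and whose subdomains each lie in $3n$ consecutive layers. The sets $K_i^m$ with $m\le n$ have this property, and so do the subdomains of Corollary~\ref{cor:main}(b).

\subsection{A family of layered media}

For an integer $1\le b\le n/2$, let $\kappa_b=1$ in the first $b$ and the last $b$ layers of each coarse element, and let $\kappa_b=b/n$ elsewhere. In particular, $\kappa_{n/2}\equiv1$. The sum of $\kappa_b$ over any $n$ consecutive cells of a row is the same number $\varrho\in[2b,3b]$.

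\begin{lemma}\label{lem:media}
For $\kappa=\kappa_b$, Assumption B holds with $s_x=8d\kappa(x)$, $L_i=1$, and $\epsilon=24dn^2$. The space $W_H^{\rm c}$ then consists of the functions that are constant on each $K_i$.
\end{lemma}

\begin{proof}
A harmonic average is at most twice either value, so $\D_{xx}\le4d\kappa(x)$ and $a(v)\le\sum_xs_xv(x)^2$. On a row of $K_i$ we have $\sum_e1/c_e\le n^2/b$. The squared oscillation of $v$ on that row is thus at most $n^2/b$ times its energy there. With $\bar v$ the $\kappa$-weighted mean over the row, $\sum\kappa(v-\bar v)^2$ is therefore at most $3n^2$ times that energy. The same holds on lines in the other directions, along which $\kappa$ is constant.

The weights $\kappa$ form a product measure on $K_i$. For a product probability measure, the variance is at most the sum of the expected variances in the single coordinates (the Efron--Stein inequality \cite{BLM}). Hence $\min_{t}\sum_{K_i}\kappa(v-t)^2\le3n^2a_i(v)$, which is the required eigenvalue bound.
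\end{proof}

The next lemma handles arbitrary coarse spaces by counting dimensions.

\begin{lemma}\label{lem:bump}
Let $\kappa=\kappa_b$ and $\dim V_0\le LN$, where $L\ge1$. Let $\Sigma$ be a set of at least $|\Omega|/(16n)$ cells, with at most two among any $n$ consecutive cells of a row. Suppose that, for some $g\ge1$,
\[
\sum_{j\ge1}\sup_{v\in V_j}\frac{(f\cdot v)^2}{a(v)}\le g\,f\cdot f\qquad\text{for all $f$ supported in }\Sigma .
\]
Then $\cond(\PP^{-1}\A)\ge c\,L^{-3/(d-1)}\,n^2/(bg)$.
\end{lemma}

\begin{proof}
Let $q=(192\cdot3^dL)^{1/(d-1)}$. If $n<q$, the claim follows from $\cond\ge1$. Otherwise let $p=\lfloor n/q\rfloor\ge n/(2q)$, and tile $\Omega$ by cubes with $p$ cells per side, truncating the last ones. There are at most $2^d|\Omega|/p^d$ tiles.

Call a tile rich if it contains at least $p^d/(2^{d+5}n)$ cells of $\Sigma$. The other tiles contain at most $|\Omega|/(32n)$ cells of $\Sigma$ in total, and no tile contains more than $2p^{d-1}$. So there are at least $N(n/p)^{d-1}/64$ rich tiles. Sort them by their index vectors modulo $3$. The largest class $B_1,\dots,B_T$ has $T\ge3LN>\dim V_0+1$.

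Let $z_t=\max\{0,1-\dist(\cdot,B_t)/p\}$. No face touches the supports of two of these functions. Each support has at most $3p\le3n$ cells per side, so
\[
a(z_t)\le p^{-2}\sum_{z_t(x)>0}\D_{xx}\le p^{-2}\cdot4d\cdot9b\,(3p)^{d-1}=Cb\,p^{d-3}.
\]
For $\mu\in\mathbb R^T$, set
\[
f=\sum_t\mu_t\frac{1_{\Sigma\cap B_t}}{|\Sigma\cap B_t|},\qquad u=\sum_t\mu_tz_t .
\]
Since $T>\dim V_0+1$, we can choose $\mu$ with $\sum_t\mu_t^2=1$ such that $f$ is orthogonal to $V_0$ and to the constants. Then $f\cdot u=1$, $a(u)\le Cbp^{d-3}$, and $f\cdot f\le Cnp^{-d}$. Lemma~\ref{lem:schwarz}(b) gives $\cond(\PP^{-1}\A)\ge cp^3/(bgn)$, and the claim follows from $p\ge n/(2q)$.
\end{proof}

\subsection{Lower bounds}

In all three parts of the following theorem, Assumption B holds with $N^{\rm c}=N$ and $\epsilon=24dn^2$. Part (c) is a counterpart of Brenner's lower bound \cite{Brenner} in which the coarse space and the shapes of the subdomains are arbitrary.

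\begin{theorem}\label{thm:lower}
In the setting of this section, let $L\ge1$.
\begin{enumerate}
\item[(a)] \emph{Original coarse space, any subdomains.} Let $\kappa=\kappa_1$ and $V_0=W_H^{\rm c}$. If each cell lies in at most $k$ subdomains and $M\ge6n\sqrt k$, then
\[
\cond(\PP^{-1}\A)\ge n^2/24=\epsilon/(576d).
\]
\item[(b)] \emph{Original subdomains, any coarse space.} Let $1\le m<n/2$, $\kappa=\kappa_{m+1}$, and $\omega_i=K_i^m$. If $\dim V_0\le LN$, then
\[
\cond(\PP^{-1}\A)\ge c\,L^{-3/(d-1)}(n/m)^2 .
\]
\item[(c)] \emph{Any subdomains, any coarse space.} Let $\kappa\equiv1$. If $\sum_j|\omega_j|\le(1+\theta)|\Omega|$ and $\dim V_0\le LN$, then
\[
\cond(\PP^{-1}\A)\ge c\,L^{-3/(d-1)}\min\{1/\theta,n\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Lambda=(Mn)^{d-1}$ be the number of rows, and let $a_{\rm row}$ denote the energy along one row. Take $u(x)=x_1-(Mn+1)/2$ and $f=\kappa\operatorname{sign}u$, which has zero sum. Since $\kappa$ is symmetric within each coarse element, $f\cdot u=\Lambda\varrho nM^2/4$. Harmonic averages do not exceed arithmetic ones, so $a(u)\le\Lambda\varrho M$. Thus
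\begin{equation}\label{eq:glob}
(f\cdot u)^2/a(u)\ge\Lambda\varrho\,n^2M^3/16 .
\end{equation}

Let $w\in V_0$ take the values $w_1,\dots,w_M$ along a row. The faces of the row between coarse elements have $c_e=1$, so
\[
\Bigl|\sum_{\rm row}fw\Bigr|=\varrho\,\Bigl|\sum_{\alpha\le M/2}(w_{\alpha+M/2}-w_\alpha)\Bigr|\le\frac{\varrho M}2\bigl(M\,a_{\rm row}(w)\bigr)^{1/2}.
\]
Summing over the rows gives $(f\cdot w)^2\le\frac14\Lambda\varrho^2M^3a(w)$.

Next let $v\in V_j$, $j\ge1$. It is supported in $3n$ consecutive layers and vanishes in an adjacent one. As $c_e\ge1/n$, we have $v(x)^2\le3n^2a_{\rm row}(v)$ on each row, and hence $\sum_x\kappa v^2\le9\varrho n^2a(v)$. It follows that $(f\cdot v)^2\le9\varrho n^2a(v)\sum_{\omega_j}\kappa$. The local terms in Lemma~\ref{lem:schwarz}(b) therefore add up to at most $9k\Lambda\varrho^2n^2M$. With \eqref{eq:glob} and $\varrho\le3$,
\[
\frac1{\cond(\PP^{-1}\A)}\le\frac{4\varrho}{n^2}+\frac{144k\varrho}{M^2}\le\frac{24}{n^2}.
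\]

(b) Let $b=m+1$, and let $\Sigma$ be the union of the layers $x_1=n,2n,\dots,(M-1)n$. Each cell of $\Sigma\cap K_i^m$ is joined along its row to a cell outside $K_i^m$ by at most $b$ faces, all with $c_e=1$. For fixed $i$ these paths are disjoint. Hence $\sum_\Sigma v^2\le b\,a(v)$ for $v\in V_i$. Each cell lies in at most $2^d$ subdomains, so Lemma~\ref{lem:bump} applies with $g=2^db$.

(c) We may assume $\theta\le1/16$, since otherwise the claim follows from $\cond\ge1$. Call a cell shared if it lies in more than one subdomain. There are at most $\theta|\Omega|$ shared cells. Divide the rows into segments of $8n$ cells. At least half of the segments contain at most $16\theta n\le n$ shared cells.

Such a segment has at least $7n$ unshared cells, and they cannot all belong to one subdomain. It therefore contains two unshared cells $x$ and $y$ that belong to different subdomains and have only shared cells between them. Choose one such pair in each of these segments, and let $\Sigma$ consist of the cells $x$. Then $|\Sigma|\ge|\Omega|/(16n)$, and any $n$ consecutive cells of a row contain at most two cells of $\Sigma$.

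If $x\in\Sigma\cap\omega_j$ and $v\in V_j$, then $v(y)=0$. So $v(x)^2$ is at most $1+16\theta n$ times the energy of $v$ on the segment. Each cell of $\Sigma$ lies in exactly one subdomain. Lemma~\ref{lem:bump} thus applies with $b=n/2$ and $g=1+16\theta n$, which gives the claim.
\end{proof}

Part (a) with $k=3^d$ shows that the order $\epsilon$ in \eqref{eq:old} and in Proposition~\ref{prop:orig} is attained for every $m\le n$. Part (b) applies to every coarse space, including those of \cite{GE1,GE2,GenEO,WCK}. With the subdomains $K_i^m$, reaching the order $H/\delta$ for that medium requires at least of order $(H/\delta)^{(d-1)/3}$ coarse functions per element on average. Corollary~\ref{cor:main}(b) reaches it with one. By part (c), the order $\min\{1/\theta,H/h\}$ in that corollary cannot be lowered for any $\theta\in[0,1]$.

\section{Conclusion}\label{sec:end}

We have determined the best worst-case order of the condition number for two-level additive preconditioners with subdomains of diameter $O(H)$, a fraction $\theta$ of additional local unknowns, and as many coarse functions as the method of \cite{YFCH} selects at a threshold $\epsilon$ of order $(H/h)^2$. It is $\min\{1/\theta,H/h\}$ for arbitrary permeability fields, the same as for a constant one. This order is attained by smoothing the eigenvectors and moving the interfaces to equipotential bands or minimum cuts, and neither change suffices alone. The results are theoretical, and the constants in Theorem~\ref{thm:main} have not been optimized. Whether the gain outweighs the costs described in Remark~\ref{rem:cost} in a parallel implementation remains to be tested.

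\end{document}
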